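# Tight Bounds for Covert Social Reconnaissance under Triadic Closure

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A socialbot harvests private data by befriending users, and each friend it gains makes later requests more likely to succeed. Platforms respond by banning accounts that are rejected too often, a defense that existing guarantees for socialbots ignore. We analyze this defense for bots that see only their own friends' friend lists and for monotone detectors that read only an account's sequence of acceptances and rejections.

Suppose that honest requests succeed independently at rate $\theta$, and that $j\ge2$ mutual friends lift the acceptance probability above $\theta$ while $j-1$ leave it below. On every $n$-user network of large median degree $d$, a bot can befriend each well-connected user with nearly the highest possible probability while falling short of the honest rate only during its first $O(1+n/d^{j/(j-1)})$ requests. Random networks show that this order is optimal. With constant clustering and large degrees, the bound drops to a constant. For nearly regular networks with $\log n\ll d\le n^{o(1)}$, we determine the exact worst-case false-positive exponent at which detection becomes possible. In this class, random networks are asymptotically the hardest to infiltrate.

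## CCS CONCEPTS

• **Networks** → **Online social networks**; • **Mathematics of computing** → **Random graphs**

## KEYWORDS

social networks; privacy; socialbot detection; adaptive algorithms; bootstrap percolation

## 1 INTRODUCTION

Online Social Networks (OSNs) keep most personal data behind friendship links, and socialbots reach it by sending friend requests [3]. Users accept more readily when they share friends with the requester, an effect known as triadic closure. Smith, Kuhnle & Thai [15] gave a ratio of about $0.165$ for a greedy bot in this setting, under a budget on the number of requests. Their experiments end on an issue outside their theory: the bot that reached more targets was also rejected more often, and platforms use rejections to find bots [16]. The signal can be strong. On Renren, about 26% of requests from fake accounts were accepted, against 79% for ordinary accounts [18].

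Can a bot avoid giving this signal? Its first requests go to strangers and mostly fail. Later, it can hide risky requests among safe ones, but only while users with many mutual friends remain in supply. We determine how long the conspicuous period must last.

Let $\theta$ be the honest acceptance rate, and let $j$ mutual friends give an acceptance probability above $\theta$. Our bots have no map of the network and no request budget. Our detectors are arbitrary monotone tests of the response sequence. The results are the following.

- For $j\ge2$, on every network in which a constant fraction of users have at least $d$ friends, with $d$ large, $O(1+n/d^{j/(j-1)})$ conspicuous requests suffice to infiltrate the well-connected population (Theorem 3.3). No expansion or regularity is needed.
- If a constant fraction of users have large degree and constant clustering coefficient, then $O(1)$ conspicuous requests suffice. Every detector whose false-positive probability is below a fixed constant then fails, whatever the size of the network (Corollary 3.4).
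- For nearly regular networks with $\log n\ll d\le n^{o(1)}$, and $\theta$ strictly between the acceptance probabilities at $j-1\ge1$ and $j$ mutual friends, we solve the worst-case detection problem to leading order. We give an explicit detector that stops every such bot on a random network, and a bot that defeats every slightly more cautious detector on *every* network in the class (Theorems 3.5 and 4.5).

The last result is the most delicate. It requires that safe requests become available at least as quickly in an arbitrary network as in a random one. We prove a dichotomy. If random walks tend to stay near their starting point, then they produce safe requests at negligible cost. Otherwise, a correlation inequality shows that the random-network estimate is a lower bound, including its constant.

**Related Work.** *Reconnaissance Attacks.* Boshmaf *et al.* [3] measured the effect of mutual friends, and Li *et al.* [13] fitted an acceptance curve to their data. Later work studied budgeted attacks [12, 15] and the pursuit of specified targets [14, 17]. Rejections are used for detection in [5, 16, 18], and other detectors use the identities of the recipients [4]. We know of no earlier guarantee for a bot that exploits triadic closure while facing such a test.

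*Bootstrap Percolation.* Janson *et al.* [10] showed that $n/d^{j/(j-1)}$ is the critical order of the number of random seeds for $j$-neighbor bootstrap percolation on a random graph. Our lower bound uses their way of exposing edges. Small contagious sets are also known in expanders [6], but not in general: disjoint cliques need order $n/d$ seeds. The same exponent appears, with polylogarithmic losses, in the existence of small dense subgraphs [11]. Our bot must make progress on an arbitrary network that it cannot see. We use planting [1], dependent random choice [7], and Harris's inequality [9]. Lemma 4.3 is close in spirit to an inequality of Gladkov [8], which concerns the case of two events occurring.

**Organization.** Section 2 gives the model and the bot. Section 3 bounds its exposure and proves the lower bound. Section 4 determines the exact threshold, and Section 5 discusses what remains open.

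## 2 PROBLEM FORMULATION & ALGORITHM

We keep the random-threshold model of acceptance from [15], with two changes. The bot has no prior information about edges, and the request budget is replaced by a detector.

### 2.1 Formal Definitions

The network is an undirected graph $G=(V,E)$ on $n$ users, with neighborhoods $N(v)$. Fix a curve $0<\alpha_0\le\alpha_1\le\dots\le1$ with limit $\alpha_\infty$. Each user $v$ has an independent uniform threshold $Y_v\in[0,1]$ and can be requested once. The request is accepted iff $Y_v\le\alpha_m$, where $m$ is the number of neighbors of $v$ that are friends of the bot at that moment. The fitted curve of [13, 15], capped at one, is approximately

$$\alpha_m=\min\{1,\ 0.228\ln(m+1)+0.180\}. \tag{1}$$

**Definition 1 (Blind Bot).** *A blind bot knows $V$, the curve and the numerical parameters of the problem. It observes each response, and it learns $N(v)$ when $v$ accepts. It has no other access to $E$.*

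**Definition 2 (Monotone Detector).** *A detector reads the responses $z_1,z_2,\ldots\in\{0,1\}$, where $1$ denotes acceptance, and may ban the account after any of them. It is monotone if changing a $0$ to a $1$ never turns an unbanned sequence into a banned one. For an honest rate $\theta\in(0,1)$, its level is the probability that it ever bans an i.i.d. Bernoulli$(\theta)$ sequence.*

An example is the *rate test with grace $b$*, which bans as soon as $z_1+\dots+z_T<\theta T-b$.

**Definition 3 (Exposure).** *A bot has exposure $B$ at rate $\theta$ if every request after its first $B$ is accepted with probability at least $\theta$, given the earlier responses and given that the request is sent.*

**Problem 1 (Covert Reconnaissance).** *Find a blind bot that befriends as much of the network as possible and escapes every monotone detector of level at most $\beta$, for $\beta$ as large as possible.*

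Fix $j\ge1$ with $\alpha_j>\theta$, and fix $\epsilon\in(0,1)$. A user is *ripe* if at least $j$ of its neighbors are friends of the bot, whether or not it has been requested. Put

$$\sigma=1-\theta/\alpha_j,\qquad L=11(2j+1)/\sigma,$$

and choose $m_0\ge j$ with $\alpha_{m_0}\ge\alpha_\infty-\epsilon/5$.

The bot first works inside a random set $X$, so that most users are saved for the end. To *ask* $v$ means to request $v$ if it is in $X$ and has not been requested, and otherwise to do nothing. A *probe* makes at most $2j$ asks:

1. Ask a uniform user $u$.
2. If $u$ is a friend, ask independent uniform members $v_1,\dots,v_j$ of $N(u)$.
3. If $v_1$ is also a friend, ask independent uniform members $w_1,\dots,w_{j-1}$ of $N(u)\cap N(v_1)$.

Draws from an empty set are skipped. A *round of size $W$* asks a uniform $W$-subset of $V$ and makes $W$ independent probes.

**Algorithm 1** Covert Bot

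**Input:** $\gamma\in(0,1)$ and an initial size $W_0\le\gamma n$.

1. Put each user in $X$ independently with probability $\epsilon/5$.
2. Perform round $0$, of size $W_0$.
3. For $i=1,2,\dots$, while $W_i=2^iW_0\le\gamma n$, perform a round of size $W_i$. Whenever its next ask would send a request, do the following instead:
   - If $X$ has no unrequested ripe user, halt.
   - With probability $\sigma$, make the ask. Otherwise postpone it and request an unrequested ripe user of $X$.
4. Request every unrequested user that has at least $m_0$ mutual friends.

### 2.2 Needed Properties for the Covert Bot

We first relate exposure to detection. We then reduce the success of Algorithm 1 to a supply condition. Statements about whom a bot befriends refer to its uninterrupted run.

**Lemma 2.1.** *Suppose the $T$-th request, if sent, has conditional acceptance probability at least a deterministic number $p_T$. Then a monotone detector bans the bot with at most the probability that it bans independent Bernoulli$(p_T)$ responses. In particular, a detector of level $\beta$ bans a bot of exposure $B$ with probability at most $\beta(1-\theta)^{-B}$.*

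*Proof.* Pad the responses with ones after the bot halts. Generating each response from a fresh uniform variable couples the sequence above the independent one, and monotonicity gives the first claim. For the second, take $p_T=0$ for $T\le B$ and $p_T=\theta$ afterwards. This is the honest law conditioned on an event of probability $(1-\theta)^B$. □

Let $\Gamma=\{v\in X:Y_v\le\alpha_0\}$. It contains each user independently with probability $q=\alpha_0\epsilon/5$, and its members accept whenever they are requested.

For the analysis, draw all samples and probes in advance. A round is then certain to befriend the members of $\Gamma$ in its sample. It is also certain to befriend each member of $\Gamma$ drawn by a probe whose required friends ($u$, or $u$ and $v_1$) lie in $\Gamma$. Call a round of size $W$ *productive* if these friends make at least $LW$ members of $X$ ripe.

**Lemma 2.2.** *Algorithm 1 has exposure $(2j+1)W_0$ at rate $\theta$. Suppose $W_0$ exceeds a constant depending on $\epsilon$, and all rounds are productive with probability at least $1-\epsilon/5$. Then each user whose degree exceeds a constant depending on $\alpha,j,\epsilon,\gamma$ is befriended with probability at least $\alpha_\infty-\epsilon$.*

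*Proof.* Each request after round $0$ succeeds with probability at least $(1-\sigma)\alpha_j=\theta$.

Rounds $0,\dots,i+1$ contain fewer than $4(2j+1)W_i$ asks. By the Chernoff bound, they use at most $8(2j+1)W_i/\sigma$ coin flips, except with probability $e^{-W_i}$. Fewer than $LW_i-W_0$ users are then requested by the end of round $i+1$. If round $i$ was productive, the bot therefore does not halt in round $i+1$.

The last sample has size more than $\gamma n/2$. A user $v$ of large degree has $m_0$ neighbors that lie both in this sample and in $\Gamma$, with probability close to one. Choose the constants so that this failure and all the coin-flip failures together have probability at most $\epsilon/5$. Outside these failures, $v$ is befriended if the rounds are productive, $v\notin X$ and $Y_v\le\alpha_{m_0}$. A union bound finishes the proof. □

## 3 EXPOSURE BOUNDS

Fix $\kappa\in(0,1]$. Constants in this section may depend on $\alpha,\theta,j,\kappa,\epsilon$, but not on the network.

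A sample of size $W$ creates order $n(Wd/n)^j$ ripe users in expectation, which exceeds $LW$ once $W$ is a large multiple of $n/d^{j/(j-1)}$. In an arbitrary network, however, this expectation may come entirely from rare outcomes. The next lemma shows that a single successful probe repairs this, because it plants a ripe user and thereby size-biases the count.

**Lemma 3.1.** *Let $j\ge2$, and suppose at least $\kappa n$ users have degree at least $d$. If $\gamma$ is a small enough constant, $C_1$ and $d$ are large enough, and $W_0\ge C_1(1+n/d^{j/(j-1)})$, then all rounds are productive with probability at least $1-\epsilon/5$.*

*Proof.* Let $U$ consist of the users $u\in\Gamma$ with $\deg u\ge d$ and $|N(u)\cap\Gamma|\ge q\deg(u)/2$. By the Chernoff and Markov inequalities, $|U|\ge\kappa qn/2$ with probability tending to one as $d\to\infty$. Condition on such a $\Gamma$.

Consider a round of size $W=\rho n$. Call a probe *good* if $u\in U$ and $v_1,\dots,v_j$ are distinct members of $\Gamma$. This has probability at least $c=(\kappa q/2)(q/4)^j$, so the round has a good probe except with probability $e^{-cW}$. Condition on this and take the first good probe. Its center $u$ has point probabilities at most $1/(cn)$. Given $u$, the set $J=\{v_1,\dots,v_j\}$ is a uniform $j$-subset of $N(u)\cap\Gamma$.

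Let $k=\lfloor\min\{qd/2,\rho^{-1+1/(2j)}\}\rfloor$, which is at least $j$. We may generate $J$ by first choosing a uniform $k$-subset $D_w\subseteq N(w)\cap\Gamma$ for every $w\in U$, and then choosing $J$ uniformly in $D_u$. Condition on the sets $D_w$.

The sample $A$ of the round is independent of $(u,J)$, so it meets $D_u$ with probability at most $k\rho\le\rho^{1/(2j)}$. For a set $Z$ of size $W+j$, let $r(Z)$ count the users $w\in U$ with $|Z\cap D_w|=j$. If $A\cup J=Z$ and $A\cap D_u=\emptyset$, then $u$ is one of these users, and $u$ determines both $J$ and $A$. Hence

$$\Pr[A\cup J=Z,\ A\cap D_u=\emptyset]\le\frac{r(Z)}{cn\binom kj\binom nW}.$$

Sum over the sets $Z$ with $r(Z)<LW$, using $\binom n{W+j}\le\rho^{-j}\binom nW$. The total is

$$O(\rho^{1-j}k^{-j})=O(\rho^{1/2}+\rho^{1-j}d^{-j}).$$

The users counted by $r(A\cup J)$ are ripe members of $X$. Summing the failure probabilities over the doubling sizes gives $O(\gamma^{1/(2j)}+C_1^{1-j}+e^{-cC_1})$, which can be made arbitrarily small. □

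Clustering removes the dependence on $n$. Call a neighbor $v$ of $u$ *$C$-embedded* if

$$|N(u)\cap N(v)|^{j-1}\ge C\,(\deg u)^{j-2}. \tag{2}$$

For $j=1$ this means $\deg u\ge C$. For every $j$ it implies $\deg u\ge C$.

**Lemma 3.2.** *There are constants $\gamma,W_0,C$ with the following property. If at least $\kappa n$ non-isolated users $u$ each have at least $\kappa\deg u$ neighbors that are $C$-embedded, then all rounds are productive with probability at least $1-\epsilon/5$.*

*Proof.* Put $c=(\kappa q/4)^2(q/4)^{j-1}$, $\lambda=c/(4L)$, $K=\lceil4L/c\rceil$ and $\gamma=\kappa q/(8L)$. We choose $W_0$ large, and then $C$ large.

Let $H_u$ consist of the $C$-embedded neighbors $v\in\Gamma$ of $u$ such that at least a $q/2$ fraction of $N(u)\cap N(v)$ lies in $\Gamma$. Omit the last condition if $j=1$. Let $U$ consist of the non-isolated users $u\in\Gamma$ with $|H_u|\ge\kappa q\deg(u)/2$. By the Chernoff and Markov inequalities, $|U|\ge\kappa qn/2$ with probability tending to one as $C\to\infty$. Condition on such a $\Gamma$.

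In a round of size $W$, call $v$ *popular* if a probe has $u\in\Gamma$ and $v_1=v$ with probability at least $\lambda/W$.

*Case 1: for at least half of the users $u\in U$, at least half of $H_u$ is popular.* Each popular member of $\Gamma$ is reached in this way with probability at least $1-e^{-\lambda}$, and these events are pairwise negatively correlated. Since $|H_u|\ge\kappa qC/2$, Chebyshev's inequality shows that each such $u$ becomes ripe with probability tending to one as $C\to\infty$. With probability tending to one, the round therefore makes at least $|U|/4\ge L\gamma n$ members of $X$ ripe.

This case persists as $W$ doubles. We apply the estimate only to the first round in which it holds. Its friends remain friends, so we count them toward the productivity of all later rounds. The proof of Lemma 2.2 uses only the number of ripe users and is unaffected.

*Case 2: otherwise.* With probability at least $c$, a probe has $u\in U$, an unpopular $v_1\in H_u$, and distinct $w_1,\dots,w_{j-1}\in\Gamma$. Let $R$ be the set of members of $\Gamma$ made ripe by earlier probes of the round, and suppose $|R|<LW$. The probability that $u\in\Gamma$ and $v_1$ is an unpopular member of $R$ is at most $L\lambda=c/4$.

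Given $u$, call a tuple in $N(u)^{j-1}$ *poor* if fewer than $K$ members of $H_u\setminus R$ are adjacent to all its entries. By (2), the probability that $v_1\in H_u\setminus R$ and the drawn tuple is poor is at most

$$(\deg u)^{j-1}\cdot\frac K{\deg u}\cdot\frac1{C(\deg u)^{j-2}}=\frac KC\le\frac c4.$$

So with probability at least $c/2$, the friends $u,w_1,\dots,w_{j-1}$ add at least $K$ users to $R$. By the Chernoff bound, the round is productive except with probability $e^{-cW/16}$. The sum of these errors over all rounds is small when $W_0$ is large. □

Lemmas 2.2, 3.1 and 3.2 give the general guarantee.

**Theorem 3.3.** *Let $\theta<\alpha_j$ and $\kappa,\epsilon\in(0,1)$. There is a constant $C$ such that, in each of the following cases, a blind bot befriends every user of degree at least $C$ with probability at least $\alpha_\infty-\epsilon$.*

1. *If $j\ge2$ and at least $\kappa n$ users have degree at least $d\ge C$, its exposure at rate $\theta$ is at most $C(1+n/d^{j/(j-1)})$.*
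2. *If at least $\kappa n$ non-isolated users have a $\kappa$ fraction of their neighbors $C$-embedded, its exposure at rate $\theta$ is at most $C$.*

The requirement $W_0\le\gamma n$ holds in both cases once $C$ is large.

**Corollary 3.4.** *Take the curve (1) and any $\theta,\kappa,\epsilon\in(0,1)$. There are constants $D$ and $\beta_0>0$ with the following property. Let $V^+$ be the set of users of degree at least $D$, and suppose that $\kappa n$ of them have local clustering coefficient at least $\kappa$. Then, against every monotone detector of level at most $\beta_0$, one blind bot obtains expected benefit at least $(1-\epsilon)f(V^+)$ for every nonnegative monotone submodular function $f$ of its friend set.*

*Proof.* Here $\alpha_\infty=1$, so a suitable $j$ exists. If $u$ has clustering coefficient at least $\kappa$, then a $\kappa/2$ fraction of its neighbors share at least $\kappa(\deg u-1)/2$ neighbors with it. These neighbors satisfy (2) when $D$ is large.

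Apply Theorem 3.3 with $\kappa/2$ and $\epsilon/2$, and put $\beta_0=(\epsilon/2)(1-\theta)^C$. By Lemma 2.1, each member of $V^+$ is befriended before any ban with probability at least $1-\epsilon$. Order $V^+$. By submodularity, each befriended user contributes at least its marginal value over all its predecessors. Taking expectations and summing gives the claim. □

### 3.1 The Necessity of Exposure

From now on, let $j\ge2$ and $\alpha_{j-1}<\theta<\alpha_j$. Write $a=\alpha_{j-1}$, $\Delta=\alpha_j-a$ and

$$\Lambda=n\left(\frac{(j-1)!}{d^{\,j}}\right)^{1/(j-1)}.$$

In a random network, $x\Lambda$ friends make about $(x^j/j)\Lambda$ users ripe. The best possible number of friends after $t\Lambda$ requests will therefore be about $x(t)\Lambda$, where

$$x=at+\Delta x^j/j,\qquad x(0)=0. \tag{3}$$

The acceptance rate $p(t)=x'(t)=a/(1-\Delta x^{j-1})$ increases from $a$ to $\alpha_j$. Let $t_*$ be the time at which it equals $\theta$, and define

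$$b_*=\theta t_*-x(t_*)=\Big(1-\frac1j\Big)\Big(\frac\theta a-1\Big)\Big(\frac{1-a/\theta}{\Delta}\Big)^{1/(j-1)},$$

$$I_*=\int_0^{t_*}\mathrm{KL}\big(p(t)\,\|\,\theta\big)\,dt.$$

Here KL is the relative entropy of Bernoulli laws. "With high probability" (w.h.p.) means with probability $1-o(1)$.

**Theorem 3.5.** *Let $G$ be the random graph $G(n,d/n)$, where $d\to\infty$ and $\Lambda\to\infty$, and fix $\epsilon>0$. Every blind bot that sends $\lfloor t_*\Lambda\rfloor$ requests is w.h.p. banned by then by each of the following:*

1. *the rate test with grace $(b_*-\epsilon)\Lambda$;*
2. *an explicit monotone detector of level at most $e^{-(I_*-\epsilon)\Lambda}$.*

*Proof.* We may extend the bot so that it always sends this many requests. Take independent Bernoulli$(d/n)$ variables $\xi_{w,i}$. When the bot gains its $i$-th friend, let $\xi_{w,i}$ decide the edge from that friend to each non-friend $w$. These edges have affected no earlier observation, so the network has the correct law.

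Let $H_k(s)=\#\{w:\sum_{i\le s}\xi_{w,i}\ge k\}$. This is binomial and does not depend on the bot. By Chebyshev's inequality and monotonicity in $s$, w.h.p. and uniformly for bounded $x$,

$$H_j(x\Lambda)=(x^j/j+o(1))\Lambda,\qquad H_{j+1}(x\Lambda)=o(\Lambda).$$

Let $s_T$ be the number of friends after $T$ requests. At most $H_k(s_T)$ of those requests had $k$ or more mutual friends. Subtracting the conditional acceptance probabilities from the responses gives martingale differences. By the maximal inequality, w.h.p. for all $T\le t_*\Lambda$,

$$s_T\le aT+\Delta H_j(s_T)+H_{j+1}(s_T)+o(\Lambda).$$

The function $x-\Delta x^j/j$ is strictly increasing on an interval extending beyond $x(t_*)$, and $s_T$ moves in unit steps. Comparison with (3) therefore gives

$$s_T\le\Lambda x(T/\Lambda)+o(\Lambda)\quad\text{for all }T\le t_*\Lambda. \tag{4}$$

Taking $T=\lfloor t_*\Lambda\rfloor$ proves the first claim.

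For the second, put $p_T=p(T/\Lambda)$. The log-likelihood ratio of independent Bernoulli$(p_T)$ responses against honest ones is

$$\sum_{T\le t_*\Lambda}\big[\mathrm{KL}(p_T\|\theta)+c_T(p_T-z_T)\big],\qquad c_T=\ln\frac{\theta(1-p_T)}{p_T(1-\theta)}.$$

Ban if this is at least $(I_*-\epsilon)\Lambda$. The test is monotone because $c_T\ge0$, and Markov's inequality for the likelihood ratio bounds its level. The $c_T$ are bounded and non-increasing. Summation by parts and (4) show that the statistic is w.h.p. at least $(I_*-o(1))\Lambda$. □

By Lemma 2.1, a blind bot that sends $t_*\Lambda$ requests on these networks with probability bounded away from zero must have exposure $\Omega(\Lambda)$. The order in Theorem 3.3(1) is thus optimal.

## 4 THE EXACT THRESHOLD

We now show that both constants of Theorem 3.5 can be attained. Throughout this section, $n\to\infty$, $\log n\ll d\le n^{o(1)}$, and $G$ is *nearly regular*: all degrees are $(1+o(1))d$. Put $\eta=\Lambda d/n$, so that

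$$\eta^{j-1}=(j-1)!/d,\qquad \eta^j=(j-1)!\,\Lambda/n.$$

We use two standard facts.

*Harris's inequality* [9]. Under a product measure, two increasing events are positively correlated, while an increasing and a decreasing event are negatively correlated.

*Locality.* Suppose membership of a user in a random set $Z$ depends only on independent variables attached to users within bounded distance. Then $\mathrm{Var}|Z|\le n^{o(1)}\mathbb E|Z|$. Since $\Lambda=n^{1-o(1)}$, the size of $Z$ is concentrated whenever its mean is $\Omega(\Lambda)$.

### 4.1 The Opening

Fix an integer $g\ge1$, and put $r=2g+2$, $\ell=4(r+1)$ and $\mu=\max\{1/\log d,\sqrt{(\log n)/d}\}$. Place each user independently in $V_0$, $V_1$ or $V_2$ with probabilities $\mu$, $\mu$ and $1-2\mu$. W.h.p. every user has $(1+o(1))\mu d$ neighbors in each of $V_0$ and $V_1$. The opening has two parts, and both send requests only to $V_0$.

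*Scouting.* For each user $u$ and each power of two $s\le(2d)^\ell$, independently with probability $\Lambda d^{-1/4}/(ns)$, launch $s$ independent random walks of length $\ell$ from $u$. Follow each walk by requesting its successive users, unless they have been requested already. Abandon it at the first user who is outside $V_0$ or has rejected the bot.

*Seeding.* Make each user of $V_0$ a seed independently with probability $\Lambda/n$, and request every seed not yet requested. A seed $v$ is *good* if $Y_v\le\alpha_0$. We may assume that the bot knows which seeds are good: after a response it can resample $Y_v$ from its conditional law, which leaves the joint law of the process unchanged.

W.h.p. the opening uses $o(\Lambda)$ requests.

A *filler* is a user of $V_1$ adjacent to at least $j-1$ good seeds. Given a typical partition, each user of $V_1$ is a filler with probability $(1+o(1))\pi$, where $\pi=(\alpha_0\mu)^{j-1}/d$. Give each user of $V_1$ an independent Poisson clock of rate $\Lambda/(\mu\pi n)=o(1)$, and queue the fillers in order of their first rings. Let $F(f)$ be the set of fillers whose clocks ring by time $f$. By locality, w.h.p. $|F(f)|=(f+o(1))\Lambda$ for each fixed $f>0$.

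Define a cascade by

$$S_0(f)=\{v\in F(f):Y_v\le a\},$$
$$R_k(f)=\{w\in V_2:|N(w)\cap S_{k-1}(f)|\ge j\},$$
$$S_k(f)=S_0(f)\cup\{w\in R_k(f):Y_w\le\alpha_j\}.$$

These sets increase with $k$ and $f$. The random-network prediction for $|R_k(f)|/\Lambda$ is $y_k(f)$, where

$$y_0(f)=0,\qquad y_k(f)=\big(af+\alpha_jy_{k-1}(f)\big)^j/j.$$

The obstacle to proving this as a lower bound is that a cascade can spend its edges on users who are already ripe, as it does inside a clique. We handle such networks separately. Call $G$ *confining* if a stationary simple random walk $v_0,\dots,v_\ell$ has $\mathrm{dist}(v_0,v_\ell)\le r$ with probability at least $(\log d)^{-3}$. Let $P$ be the transition matrix of the walk.

**Lemma 4.1.** *If $G$ is confining, then w.h.p. scouting makes $\omega(\Lambda)$ users ripe.*

*Proof.* A ball of radius $r$ has $O(d^r)$ users. Hence $P^\ell(v_0,v_\ell)\ge d^{-r-1}=d^{-\ell/4}$ with probability at least $(\log d)^{-3}-O(1/d)$. On this event, some $i<\ell$ satisfies

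$$P^{i+1}(v_0,v_{i+1})\ge d^{-1/4}P^i(v_0,v_i).$$

The left side lies between $(2d)^{-\ell}$ and $2/d$. By pigeonholing, there are a fixed $i$ and a power of two $s\le(2d)^\ell$ such that, with probability at least $\zeta=(\log d)^{-5}$,

$$d^{-1/2}\le sP^{i+1}(v_0,v_{i+1})<2d^{-1/2}\quad\text{and}\quad sP^i(v_0,v_i)\le1. \tag{5}$$

Call $(u,w)$ a *candidate* if $d^{-1/2}\le sP^{i+1}(u,w)<2d^{-1/2}$. Let $m(u,w)$ be the sum of $sP^i(u,v)$ over those $v\in N(w)$ for which this term is at most one. There are at most $ns\sqrt d$ candidates, and each has $m(u,w)\le3\sqrt d$. By (5), their values of $m$ sum to at least $\zeta nsd/2$. Thus at least $\zeta ns\sqrt d/12$ candidates have $m(u,w)\ge\zeta\sqrt d/4$.

For such a pair, consider the number of distinct neighbors of $w$ that $s$ walks from $u$ occupy at step $i$. Its mean is at least $m(u,w)/2\to\infty$, and it is a sum of pairwise negatively correlated indicators. It is therefore at least $j$ w.h.p.

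By reversibility, $\sum_uP^{i+1}(u,w)\le2$, so each $w$ belongs to at most $2s\sqrt d$ candidates. The corresponding launches are independent, and their probabilities sum to $O(\Lambda d^{1/4}/n)=o(1)$. Consequently, the expected number of users $w$ for which one launch reaches $j$ distinct neighbors is $\Omega(\zeta\Lambda d^{1/4})$.

Given the walks, the users on $j$ witnessing walks all lie in $V_0$ and have thresholds at most $\alpha_0$ with probability at least $(\mu\alpha_0)^{j\ell+1}$. In that case $w$ becomes ripe. This costs only a polylogarithmic factor in $d$, so the mean remains $\omega(\Lambda)$. Locality finishes the proof. □

### 4.2 Counting Ripe Users

For networks that are not confining, we need a user to collect $j$ friendly neighbors at least as often as if those neighbors were independent. Splitting the neighbors into $j$ groups and applying Harris's inequality gives the constant $j^{-j}$, whereas we need $1/j!$. We recover the difference by following the order in which the neighbors arrive.

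View a configuration of independent bits as the set of its ones. The next proof uses a conditioning familiar from van den Berg & Fiebig [2].

**Lemma 4.2.** *Let $\omega,\omega'$ be independent samples from a product measure on bits. If $A,B$ are increasing and $D$ is decreasing, then*

$$\Pr[\omega\in A\cap B\cap D]\ge\Pr[\omega\in A,\ \omega'\in B,\ \omega\cup\omega'\in D].$$

*Proof.* Condition on $\omega\cup\omega'$ and $\omega\cap\omega'$. On the remaining coordinates, $\omega$ is uniform and $\omega'$ is its complement. Two applications of Harris's inequality give, conditionally,

$$\Pr[\omega\in A,\omega'\in B]\le\Pr[\omega\in A]\Pr[\omega\in B]\le\Pr[\omega\in A\cap B].$$

If the union is in $D$, then so is $\omega$. Average over such unions. □

An increasing event $E$ has *bounded certificates* if every configuration in $E$ has a subset of size at most a constant $c$ that is also in $E$. For $k$ independent samples, we then have

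$$\Pr[\omega_1\cup\dots\cup\omega_k\in E]\le k^c\Pr[E]. \tag{6}$$

Indeed, given the union, its elements belong to $\omega_1$ independently, each with probability at least $1/k$.

Now split the bits into blocks $0,\dots,m$, with $m$ fixed, and let $\mathcal F_i$ be generated by blocks $0,\dots,i$. For $E\in\mathcal F_i$ and $\tau\in(0,1)$, put

$$\mathrm{new}_i^\tau(E)=\Pr\big[E\text{ occurs and }\Pr(E\mid\mathcal F_{i-1})\le\tau\big].$$

This is the probability that $E$ occurs at step $i$ without having been likely beforehand. Let $e_k$ denote the $k$-th elementary symmetric polynomial.

**Lemma 4.3.** *Let $\emptyset=H^0\subseteq\dots\subseteq H^m$ be random subsets of a finite set. Suppose each event $\{v\in H^i\}$ is increasing, lies in $\mathcal F_i$ and has bounded certificates. Let $\eta\to0$, let $\delta_1,\dots,\delta_m>0$ be fixed, and assume:*

- *(a) $\Pr[|H^m|\ge j]=O(\eta^j)$;*
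- *(b) $\mathbb E\big[|H^m|\,\mathbf 1\{|H^m|\ge j\}\big]=o(\eta)$;*
- *(c) for each $i$ and each fixed $\tau$, uniformly over sets $T$ with $|T|<j$,*

$$\sum_{v\notin T}\mathrm{new}_i^\tau(v\in H^i)\ge(\delta_i-o(1))\eta.$$

*Then, for each $i$ and each fixed $\tau$,*

$$\mathrm{new}_i^\tau(|H^i|\ge j)\ge\big(\delta_i\,e_{j-1}(\delta_1,\dots,\delta_{i-1})-o(1)\big)\eta^j.$$

*Proof.* Write $B_T^i=\{H^i\not\subseteq T\}$, where $|T|<j$.

*Step 1: upper bounds.* By (b) and (c), $\Pr[B_T^m]=\Omega(\eta)$ uniformly in $T$. Take one sample with $|H^m|\ge k$, followed by $j-k$ independent samples that each supply a new element. Their union has $|H^m|\ge j$. By (a) and (6),

$$\Pr[|H^m|\ge k]=O(\eta^k)\qquad(k\le j). \tag{7}$$

Together with (b), this gives $\mathbb E[|H^m|\,\mathbf 1\{|H^m|\ge2\}]=o(\eta)$.

*Step 2: one new element.* Let $C_v=\{H^i\not\subseteq\{v\}\}$. Applying Harris's inequality conditionally on $\mathcal F_{i-1}$ gives

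$$\Pr\big[v\in H^i,\ \Pr(C_v\mid\mathcal F_{i-1})>\tau\big]\le\tau^{-1}\Pr[v\in H^i,\ C_v].$$

By Step 1, $\sum_v\Pr[v\in H^i,C_v]=o(\eta)$. We therefore lose only $o(\eta)$ in (c) by also requiring that $C_v$ fails and has conditional probability at most $\tau$.

The resulting events are disjoint. On each of them, $B_T^i$ occurs and has conditional probability at most $2\tau$. Thus, for every fixed $\tau'$,

$$\mathrm{new}_i^{\tau'}(B_T^i)\ge(\delta_i-o(1))\eta. \tag{8}$$

*Step 3: from $k$ elements to $k+1$.* Fix $0\le k<j$. Put $E=\{|H^i|\ge k+1\}$ and $D=\{\Pr(E\mid\mathcal F_{i-1})\le\tau\}$. The event $D$ is decreasing and forces $|H^{i-1}|\le k$. As $T$ ranges over $k$-sets, the events $\{T\subseteq H^{i-1}\}\cap B_T^i\cap D$ are therefore disjoint subsets of $E\cap D$. By Lemma 4.2,

$$\mathrm{new}_i^\tau(E)\ge\sum_{|T|=k}\Pr\big[H^{i-1}(\omega)=T,\ \omega'\in B_T^i,\ \omega\cup\omega'\in D\big].$$

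Restrict each term to those $\omega'$ with $\Pr(B_T^i\mid\mathcal F_{i-1})\le\tau'$. Without the condition on the union, (8) bounds the sum below by $\Pr[|H^{i-1}|=k](\delta_i-o(1))\eta$.

Blocks $0,\dots,i-1$ of the two samples determine both $T$ and whether the union is in $D$. Imposing the condition on the union therefore loses at most

$$\tau'\Pr[\omega\cup\omega'\notin D]\le(\tau'/\tau)\Pr[\omega\cup\omega'\in E]=(\tau'/\tau)\,O(\eta^{k+1}),$$

by (6) and (7). Since $\tau'$ is arbitrary, and using (7) once more,

$$\mathrm{new}_i^\tau(|H^i|\ge k+1)\ge\delta_i\eta\Pr[|H^{i-1}|\ge k]-o(\eta^{k+1}). \tag{9}$$

For different $i$, the events measured on the left are disjoint. Summing (9) and inducting on $k$ gives $\Pr[|H^i|\ge k]\ge(e_k(\delta_1,\dots,\delta_i)-o(1))\eta^k$. The case $k=j-1$ of (9) is now the claim. □

**Lemma 4.4.** *If $G$ is not confining, then for each fixed $f>0$, w.h.p. $|R_g(f)|\ge(y_g(f)-o(1))\Lambda$.*

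*Proof.* Condition on a typical partition. By locality, it suffices to bound the mean. Passing to a subsequence, we may assume $\mathbb E|R_g(f)|=O(\Lambda)$, since otherwise there is nothing to prove.

Remove from $V_2$ the $o(n)$ users whose probability of lying in $R_g(f)$ exceeds $\bar p=(\Lambda/n)\log^2d$. This only shrinks the cascade. Now $Z=S_0(f)\cup R_g(f)$ has mean size $O(\Lambda)$ and contains each user with probability at most $\bar p$.

*Few edges stay inside $Z$.* Use the inner product that averages over the randomness and over a stationary user. The operator $P$ is self-adjoint and $\ell$ is even, so Jensen's inequality for the spectral measure gives

$$\left(\frac{\langle\mathbf 1_Z,P\mathbf 1_Z\rangle}{\langle\mathbf 1_Z,\mathbf 1_Z\rangle}\right)^{\ell}\le\frac{\langle\mathbf 1_Z,P^\ell\mathbf 1_Z\rangle}{\langle\mathbf 1_Z,\mathbf 1_Z\rangle}.$$

Memberships of users at distance greater than $r$ are independent. Since $G$ is not confining,

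$$\langle\mathbf 1_Z,P^\ell\mathbf 1_Z\rangle\le\bar p^2+\bar p(\log d)^{-3}=o(\Lambda/n).$$

Also $\langle\mathbf 1_Z,\mathbf 1_Z\rangle=\Theta(\Lambda/n)$. It follows that

$$\frac1n\sum_w\mathbb E\big[|N(w)\cap Z|\,\mathbf 1\{w\in Z\}\big]=o(\eta). \tag{10}$$

*Induction on generations.* Fix $m$ and put $h=f/m$. Block $0$ holds the good-seed bits, the bits $\{Y_v\le a\}$ for $v\in V_1$, and the bits $\{Y_v\le\alpha_j\}$ for $v\in V_2$. Block $i\ge1$ records which clocks ring in $((i-1)h,ih]$. All cascade events are increasing and have bounded certificates. Define

$$\delta_{0,i}=ah,\qquad\delta_{k+1,i}=ah+\alpha_j(j-1)!\,\delta_{k,i}\,e_{j-1}(\delta_{k,1},\dots,\delta_{k,i-1}).$$

We claim that, for each $k<g$ and all but $o(n)$ users $w\in V_2$, the sets $H^i=N(w)\cap S_k(ih)$ satisfy (c) with $\delta_i=\delta_{k,i}$. By diagonalization, one exceptional set can serve for all fixed $\tau$.

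Each neighbor in $V_1$ enters $S_0$ at step $i$ with probability $(1+o(1))ah\Lambda/(\mu n)$. When it does, its conditional probability beforehand was $o(1)$. Summing over the $(1+o(1))\mu d$ such neighbors proves the claim for $k=0$. It also supplies the term $ah$ for every later $k$.

Assume the claim for $k$. Condition (b) holds for all but $o(n)$ users by (10). By Markov's inequality, condition (a) holds with constant $K$ for all but $O(n/K)$ users. Apply Lemma 4.3 and let $K\to\infty$. For all but $o(n)$ users $w\in V_2$, we obtain

$$\mathrm{new}_i^\tau\big(w\in R_{k+1}(ih)\big)\ge\big((j-1)!\,\delta_{k,i}\,e_{j-1}(\delta_{k,1},\dots,\delta_{k,i-1})-o(1)\big)\frac\Lambda n. \tag{11}$$

The event $\{w\in R_{k+1}(ih)\}$ does not depend on $Y_w$, because $w$ cannot affect the cascade before it is ripe. Hence (11) also holds for $S_{k+1}(ih)$, with an extra factor $\alpha_j$. By near regularity, all but $o(n)$ users have $(1-o(1))d$ neighbors to which this bound applies. Summing over these neighbors proves the claim for $k+1$.

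Finally, sum (11) over $i$ and $w$ with $k=g-1$:

$$\mathbb E|R_g(f)|\ge\big((j-1)!\,e_j(\delta_{g-1,1},\dots,\delta_{g-1,m})-o(1)\big)\Lambda.$$

For fixed $k$ we have $\max_i\delta_{k,i}=O(h)$, and so $e_j(\delta_{k,\cdot})=(\sum_i\delta_{k,i})^j/j!+O(h)$. By induction, $\sum_i\delta_{k,i}\to af+\alpha_jy_k(f)$ as $m\to\infty$. The coefficient above therefore tends to $y_g(f)$. □

### 4.3 The Optimal Bot

It remains to spend the ripe users at the pace prescribed by (3).

**Theorem 4.5.** *Let $j\ge2$, $\alpha_{j-1}<\theta<\alpha_j$ and $\epsilon>0$. There is a blind bot such that, on every sequence of nearly regular networks with $\log n\ll d\le n^{o(1)}$:*

1. *it gains at least $(\alpha_\infty-\epsilon-o(1))n$ friends in expectation;*
2. *it w.h.p. passes the rate test with grace $(b_*+\epsilon)\Lambda$;*
3. *it w.h.p. escapes any given monotone detector of level at most $e^{-(I_*+\epsilon)\Lambda}$.*

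*Proof.* Fix $\theta'\in(\theta,\alpha_j)$. Let $\hat p(t)$ equal $p(t)$ until that reaches $\theta'$, and equal $\theta'$ afterwards. Put

$$\hat x(t)=\int_0^t\hat p,\qquad\hat y(t)=\int_0^t\frac{\hat p-a}{\Delta},\qquad\hat f(t)=t-\hat y(t).$$

These are the planned numbers of friends, ripe requests and filler requests, in units of $\Lambda$. All three increase strictly to infinity, and $\hat x=a\hat f+\alpha_j\hat y$. Moreover, $\hat y\le\hat x^j/j$. Equality holds by (3) until $\hat p$ reaches $\theta'$, and $d\hat y/d\hat x$ is constant afterwards.

*The bot.* Choose a small constant $\nu>0$ and a large constant $t_1$.

- First, perform the opening, and then request fillers until $\lceil\nu\Lambda\rceil$ requests have been sent in all.
- Next, make $\lfloor t_1\Lambda\rfloor$ scheduled requests. At step $T$, request an unrequested ripe user with probability $(\hat p(T/\Lambda)-a)/\Delta$. Otherwise request the next unrequested filler.
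- Finally, run Algorithm 1 at rate $\theta'$, with $W_0=\lceil2t_1\Lambda\rceil$ and the $\gamma$ of Lemma 3.1. Use its mixing rule in round $0$ as well, drawing there on all unrequested ripe users.

The bot halts if the opening would exceed $\nu\Lambda$ requests. It also halts, before flipping a coin, if a kind of user that the coin might call for is unavailable.

*The schedule is feasible.* Let $y_\infty=\lim_gy_g$. We first show that

$$f>\hat f(t)\quad\Longrightarrow\quad y_\infty(f)>\hat y(t). \tag{12}$$

We may assume that $y=y_\infty(f)$ is finite. Then $y=x^j/j$, where $x=af+\alpha_jy$. Choose $s$ with $\hat x(s)=x$. Then $\hat y(s)\le y$, so $\hat f(s)\ge f>\hat f(t)$. Hence $s>t$ and $y\ge\hat y(s)>\hat y(t)$.

Divide $[0,t_1]$ into finitely many intervals of length at most $\nu/4$. By (12), we can fix $g$ so that $y_g(\hat f(t)+\nu/2)>\hat y(t)$ at every right endpoint $t$. This is the $g$ used in the opening.

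W.h.p. the filler queue is longer than any fixed multiple of $\Lambda$. If $G$ is confining, then Lemma 4.1 supplies enough ripe users for the schedule and for round $0$.

Suppose instead that $G$ is not confining, and that no unrequested ripe user remains at some step in the interval ending at $t$. Put $f=\hat f(t)+\nu/2$. By the law of large numbers for the coins, w.h.p. all of $F(f)$ has been requested by then, while at most $(\hat y(t)+o(1))\Lambda$ steps have called for a ripe user.

All of $S_0(f)$ are then friends. Users of $V_2$ have been requested only when ripe, and every ripe user has been requested. By induction on $k$, all of $R_k(f)$ has been requested and all of $S_k(f)$ are friends. Thus $|R_g(f)|\le(\hat y(t)+o(1))\Lambda$. By Lemma 4.4, this has probability $o(1)$.

The schedule therefore finishes w.h.p. Apply Lemma 4.4 to the first generation; its proof gives the same bound for every generation up to $g$. At the end of the schedule there are then $\Omega(t_1^j\Lambda)$ ripe users, while fewer than $W_0$ users have been requested. Round $0$ needs $O(t_1\Lambda)$ ripe users. The constants here do not depend on $t_1$, and $j\ge2$, so a large $t_1$ suffices.

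For large $t_1$, Lemma 3.1 also applies. The count in the proof of Lemma 2.2 already allows for coin flips in round $0$ and for $W_0$ earlier requests. Its conclusion is therefore unaffected except for the $O(\Lambda)=o(n)$ users requested before round $1$. This proves the first claim.

*Detection.* By Lemma 2.1, we may replace the responses by independent ones. Their means are $0$ for $\lceil\nu\Lambda\rceil$ steps, then follow $\hat p$, and then stay at $\theta'$.

The largest expected deficit against rate $\theta$ is $(b_*+\theta\nu+o(1))\Lambda$. Fluctuations over the first $O(\Lambda)$ steps are w.h.p. $o(\Lambda)$. Afterwards the drift is positive, so the further deficit is also w.h.p. $o(\Lambda)$. This proves the second claim for small $\nu$.

For the third claim, lower every mean that exceeds $\theta$ to $\theta$. Under the resulting law, the log-likelihood ratio against the honest law has variance $O(\Lambda)$ and mean

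$$\Big(I_*+\nu\ln\frac1{1-\theta}+o(1)\Big)\Lambda.$$

For small $\nu$, it is w.h.p. at most $(I_*+\epsilon/2)\Lambda$. A detector of level $\beta$ therefore bans with probability at most $\beta e^{(I_*+\epsilon/2)\Lambda}+o(1)$, which is $o(1)$ at the stated level. □

Since $G(n,d/n)$ is w.h.p. nearly regular when $d\gg\log n$, Theorems 3.5 and 4.5 match.

**Corollary 4.6.** *Under the assumptions of Theorem 4.5, consider blind bots that must gain a constant fraction of all users on every nearly regular network. The least grace with which such a bot can pass the rate test is $(b_*+o(1))\Lambda$. The critical level below which it can escape every monotone detector is $e^{-(I_*+o(1))\Lambda}$. Random networks attain both thresholds.*

For example, the curve (1) with $\theta=0.4$ gives $j=2$, and the critical grace is about $0.15\,n/d^2$.

## 5 CONCLUSION & FUTURE WORK

Under triadic closure, a blind bot needs to be rejected at an unusual rate only during an initial period. We determined the worst-case order of that period for networks of large median degree, and showed that it is bounded when degrees are large and clustering is constant. For nearly regular networks with $\log n\ll d\le n^{o(1)}$, we found a bot and a detector that match to leading order. For defenders, the consequence is that a monotone test of the response sequence has to act early, because the bot can match the honest rate from then on.

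Several questions remain. We proved the exact constants only for nearly regular networks, and it is natural to ask whether a minimum-degree assumption suffices. Our lower bound concerns blind bots, so a map of the network may allow smaller exposure. The constants in Theorem 3.3 are large, and we have not evaluated the bot on real topologies. Finally, detectors that use timing, profiles or the identities of recipients lie outside our model.
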